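\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\barchi}[2]{\overline{\chi}^{\,2}_{#1,#2}}

\title{\textbf{Converse theorems for chi-bar-square calibration of empirical likelihood with two ordered means}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider i.i.d.\ pairs whose means satisfy $\mu_1\le\mu_2$. On the boundary, the empirical likelihood ratio for equality against the order has the limit $\frac12\chi^2_0+\frac12\chi^2_1$, and the ratio for a fixed mean vector has the limit $\frac12\chi^2_1+\frac12\chi^2_2$. Garg (2026) derives both under third moments. We ask how far this assumption can be relaxed. For triangular arrays with i.i.d.\ rows and no moment condition, the first limit holds if and only if the sum of the paired differences, rescaled but not recentered, is asymptotically standard normal. Otherwise the upper limit over $n$ of the relative size error at level $\alpha$ is not $o(\{\log(1/\alpha)\}^{-1/2})$ as $\alpha\downarrow0$. An example shows that this rate is sharp up to a factor $\{\log\log(1/\alpha)\}^2$. If the limit fails for a fixed law, the relative error does not even tend to zero. For a fixed law that is not concentrated on a line, and whose paired difference has a finite moment of some order greater than one, the second limit holds if and only if the law is in the generalized domain of attraction of the bivariate normal. The main tool is a strict inequality for exponential moments of the one-sided statistic in every infinitely divisible limit whose jumps are positive.
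\end{abstract}

\section{Introduction}

Likelihood ratios under an order restriction have chi-bar-square limits at boundary points \cite{chernoff,silvapulle}. Empirical likelihood (EL) \cite{owen90,owen01} reproduces these limits without a parametric model, as El Barmi \cite{elbarmi} showed for smooth inequality constraints. Garg \cite{garg} studies two ordered means and separates two statistics that concern the same boundary. Let $L_n$ be the EL for the mean of i.i.d.\ pairs $X_i=(X_{1i},X_{2i})^\top$, let $\Theta=\{\mu:\mu_1\le\mu_2\}$ and $H=\{\mu:\mu_1=\mu_2\}$, and put
$$
T_n=-2\log\frac{\sup_H L_n}{\sup_\Theta L_n},\qquad
\ell_{\Theta,n}(\mu_0)=-2\log\frac{L_n(\mu_0)}{\sup_\Theta L_n}.
$$
If the true mean $\mu_0$ lies in $H$, the covariance is nonsingular and third moments exist, then \cite[Theorems 2.6 and 2.7]{garg}
\begin{equation}\label{eq:limits}
T_n\Rightarrow\barchi01=\tfrac12\chi_0^2+\tfrac12\chi_1^2,\qquad
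\ell_{\Theta,n}(\mu_0)\Rightarrow\barchi12=\tfrac12\chi_1^2+\tfrac12\chi_2^2 .
\end{equation}
The simulations in \cite{garg} show larger size errors for skewed and heavy-tailed laws. It is natural to ask for which laws \eqref{eq:limits} remains true.

Sufficient conditions for EL limits have been weakened by Hjort, McKeague and Van Keilegom \cite{hjort} and, for infinite variance, by Cheng, Liu and Liu \cite{cheng}. Peng \cite{peng} modifies EL to accommodate stable tails. The closest converse results concern Student's statistic. Gin\'e, G\"otze and Mason \cite{ggm} proved that it is asymptotically standard normal only for centered laws in the domain of attraction of the normal. Chistyakov and G\"otze \cite{cg} found its other limits, and Mason \cite{mason} treated triangular arrays. These theorems use the law of the statistic on the whole line. By contrast, $T_n$ discards every sample with a negative mean difference. The problem therefore resembles Kolmogorov's question, settled by Rossberg \cite{rossberg}, of whether an infinitely divisible law that is normal on a half-line must be normal. Rossberg's theorem does not apply, because the limit of $T_n$ depends on the individual jumps and not only on their sum. We know of no earlier converse for either limit in \eqref{eq:limits}.

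This paper makes three contributions. First, for arrays with i.i.d.\ rows, the limit of $T_n$ in \eqref{eq:limits} holds if and only if the rescaled sum of the differences $X_{2i}-X_{1i}$ is asymptotically $N(0,1)$. If it fails, the limiting relative size error at level $\alpha$ is at least a constant times $\{\log(1/\alpha)\}^{-1/2}$ along some sequence $\alpha\downarrow0$. For a fixed law it is at least a constant along such a sequence. Second, an explicit array shows that the exponent $1/2$ is sharp. Third, for a fixed law not concentrated on a line, with $\E|X_{21}-X_{11}|^{1+\delta}<\infty$ for some $\delta>0$, the fixed-vector limit holds if and only if the law is in the generalized normal domain of attraction of Hahn and Klass \cite{hk}. In each case sufficiency is routine, and the new part is necessity.

One might try to prove necessity by showing that nonnormal limits make the test reject too often. This leaves untouched the whole class of centered limits with positive jumps. For these we prove the opposite inequality: the exponential moments of $T_n/2$ near order one fall short of their normal values in the limit, by an amount that diverges.

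Section~2 states the lemmas and proves the two converse theorems. Section~3 gives the examples, and Section~4 discusses what remains open. The lemmas are proved in Appendix~A.

\section{Converse theorems under the order restriction}

Throughout, $U,V$ are independent standard normal variables with density $\varphi$ and upper tail $\overline\Phi$. We write $x_\pm=\max(\pm x,0)$, set $\log x=-\infty$ for $x\le0$, and put $\theta=1-\eps$ with $0<\eps\le1/2$.

\subsection{Dual form of the statistics}

For $\mu_0=(m,m)^\top$, put $Z_i=X_{2i}-X_{1i}$, $Y_i=X_{1i}-m$, $\xi_i=(Z_i,Y_i)^\top$ and
$$
\Lambda_n(\lambda)=\sum_{i=1}^n\log(1+\lambda^\top\xi_i).
$$
This concave function is Mykland's dual likelihood \cite{mykland}. When $0$ is interior to the convex hull of the $\xi_i$, Lagrange duality and the profile identity \cite[Lemma 2.1]{garg} give
\begin{equation}\label{eq:dual}
h_n:=\tfrac12T_n=\sup_{s\ge0}\Lambda_n(se_1),\qquad
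W_n:=\tfrac12\ell_{\Theta,n}(\mu_0)=\sup_{\R^2}\Lambda_n-\sup_{s\ge0}\Lambda_n(-se_1).
\end{equation}
For a fixed law with mean $\mu_0$, not concentrated on a line, that event has probability tending to one, so conventions on its complement are irrelevant. For arrays we take \eqref{eq:dual} as the definition of $T_n\in[0,\infty]$. Thus $T_n=\infty$ if all differences are positive, where \cite{garg} sets $T_n=0$. For a scalar array, $h_n$ is defined by the same formula.

By concavity, $h_n=0$ when $\bar Z\le0$, and $W_n=\sup\Lambda_n$ when $\bar Z\ge0$. Hence $W_n\ge h_n$. Both statistics are unchanged by $(Z,Y)\mapsto(Z/a,(Y-\beta Z)/c)$ for $a>0$ and $c\ne0$.

Let $c_{01}(\alpha)$ and $c_{12}(\alpha)$ be the upper $\alpha$ points of the two limits in \eqref{eq:limits}. The relative size errors are
$$
e_{01}(\alpha)=\limsup_n\Bigl|\frac{\Pp\{T_n>c_{01}(\alpha)\}}{\alpha}-1\Bigr|,\qquad
e_{12}(\alpha)=\limsup_n\Bigl|\frac{\Pp\{\ell_{\Theta,n}(\mu_0)>c_{12}(\alpha)\}}{\alpha}-1\Bigr|.
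$$

\subsection{Limit models}

Limits below are taken along subsequences, which we thin without comment. Let $\xi_{n1},\dots,\xi_{nn}$ be i.i.d.\ copies of a vector $\xi$ whose law may depend on $n$, and let $\tau$ clip each coordinate to $[-1,1]$. Call the array \emph{bounded} if $n\E(|\xi|^2\wedge1)$ and $n\E\tau(\xi)$ are bounded.

We use the following classical facts \cite[Chapters VI and VII]{js}, \cite[Chapters 15 and 16]{kallenberg}. The row sums are tight if and only if the array is bounded and $\lim_{R\to\infty}\limsup_n n\Pp(|\xi|>R)=0$. Along a subsequence they then converge to an infinitely divisible $S$, with Gaussian covariance $\Gamma$ and L\'evy measure $\nu$. Jointly, the observations away from the origin converge to the Poisson process $\Pi$ of jumps of $S$, and $\sum_i\xi_{ni}\xi_{ni}^\top$ converges to $\Gamma+\sum_\Pi yy^\top$. Also $n\E f(\xi)\to\operatorname{tr}(M\Gamma)+\int f\,d\nu$ for bounded continuous $f$ equal to $y^\top My$ near $0$. In dimension one we write $\Gamma=\sigma^2$.

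We realize these convergences almost surely on one probability space. Since $\log(1+x)=x-x^2/2+O(|x|^3)$ near $0$, whenever $\lambda_n\to\lambda$ we have, in $[-\infty,\infty)$,
$$
\Lambda_n(\lambda_n)\to\Lambda(\lambda):=\lambda^\top S-\tfrac12\lambda^\top\Gamma\lambda+\sum_{y\in\Pi}\{\log(1+\lambda^\top y)-\lambda^\top y\}.
$$
For concave functions converging in this sense, and any closed convex set $A$, the following holds.
\begin{itemize}
\item[(S)] The lower limit of the suprema over $A$ is at least the supremum of the limit function. The suprema converge if the limit function is finite somewhere in $A$ and tends to $-\infty$ at infinity in $A$.
\end{itemize}
The second assertion follows because concavity confines the maximizers to a fixed ball.

A bounded scalar array may lose mass at infinity. Along a subsequence there are $R_n\to\infty$ such that $n\Pp(\pm\xi>R_n)\to q_\pm<\infty$ and the observations with $|\xi|\le R_n$ converge as above. We call the other observations \emph{remote}. The numbers of positive and negative remote observations are asymptotically Poisson with means $q_\pm$, independent of each other and of $(S,\Pi)$. We call $(S,\Pi,q_\pm)$ the \emph{limit model}. It is \emph{normal} if $q_\pm=0$ and $S\sim N(0,\sigma^2)$ with $\sigma>0$. If the array is obtained by rescaling a fixed law, using $\lfloor tn\rfloor$ observations with the same scaling multiplies the drift, $\Gamma$, $\nu$ and $q_\pm$ by $t$. We call the result the model \emph{at time $t$}.

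The first lemma controls the drift and the positive remote observations.

\begin{lemma}[Boundedness]\label{lem:bounded}
Suppose a scalar array has $n\E(\xi^2\wedge1)$ bounded and $h_n$ tight. Then $n\E\tau(\xi)$ is bounded above. If it is also bounded below, then $q_+=0$.
\end{lemma}

The next lemma turns an upper tail bound into a restriction on the limit. Let $B$ be a bounded Borel set containing a neighborhood of $0$. Let $b_B$ be the mean of $S$ given that $\Pi$ has no point outside $B$, an event of positive probability. Put
$$
\kappa_B(u)=u^\top b_B+\int_B(u^\top y)_-\,d\nu,\qquad
d_B(u)=e_1^\top\Gamma u+\int_By_1(u^\top y)_+\,d\nu .
$$

\begin{lemma}[Tilting]\label{lem:tilt}
Let $\Lambda^*=\sup_{s\ge0}\Lambda(su)$. Then $\kappa_B(u)\le0$ under either of these conditions:
\begin{itemize}
\item[(i)] $\Pp(\Lambda^*>x)=O(e^{-x})$;
\item[(ii)] $\Pp(\Lambda^*>x,\ S_1>0)=O(e^{-x})$ and $d_B(u)>0$.
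\end{itemize}
\end{lemma}

For the one-sided statistic this leaves a large family of candidates. Let $\nu_+$ be the restriction of $\nu$ to $(0,\infty)$.

\begin{lemma}[One-sided limits]\label{lem:structure}
Suppose a bounded scalar array satisfies
\begin{equation}\label{eq:tail}
\limsup_n\Pp(h_n>x)\le2e^{-x}\quad\text{for all large }x.
\end{equation}
Then every limit model has $q_+=0$ and $S=S^+-c-J$. Here $c\ge0$, $J=\sum_{y\in\Pi}y_-<\infty$, and $S^+$ has mean zero, Gaussian variance $\sigma^2$ and L\'evy measure $\nu_+$. If $\sigma>0$ or $\nu_+\ne0$, then $\Lambda(s)\to-\infty$ as $s\to\infty$, and
$$
h_n\Rightarrow h:=\mathbf 1\{\text{no remote observation}\}\,\sup_{s\ge0}\Lambda(s).
$$
\end{lemma}

Call a model of this form, with $\sigma>0$ or $\nu_+\ne0$, \emph{proper}, and let $h^{(t)}$ denote $h$ at time $t$. In a normal model $h$ is distributed as $U_+^2/2$, and
$$
\E e^{\theta h}=M_0(\eps):=\tfrac12+\tfrac12\eps^{-1/2}.
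$$
The central lemma separates every other proper model from this one.

\begin{lemma}[Exponential moment deficit]\label{lem:deficit}
Suppose a proper model is not normal. Then
\begin{itemize}
\item[(i)] there is $c_0>0$ such that $\E e^{\theta h}\le M_0(\eps)-c_0\log(1/\eps)$ for all small $\eps$;
\item[(ii)] $\limsup_{\eps\downarrow0}\sqrt\eps\,\E\exp\{\theta h^{(1/\eps)}\}<\tfrac12$.
\end{itemize}
\end{lemma}

\subsection{Composite equality null versus ordered alternative}

These lemmas determine exactly when El Barmi's calibration is correct.

\begin{theorem}[Equality test]\label{thm:composite}
For each $n$ let $Z_{n1},\dots,Z_{nn}$ be i.i.d., and define $T_n$ by \eqref{eq:dual}. The following are equivalent:
\begin{itemize}
\item[(a)] $a_n^{-1}\sum_iZ_{ni}\Rightarrow N(0,1)$ for some constants $a_n>0$;
\item[(b)] $T_n\Rightarrow\barchi01$;
\item[(c)] $e_{01}(\alpha)=o(\{\log(1/\alpha)\}^{-1/2})$ as $\alpha\downarrow0$.
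\end{itemize}
If the law of $Z_{n1}$ does not depend on $n$, they are also equivalent to
\begin{itemize}
\item[(d)] $e_{01}(\alpha)\to0$ as $\alpha\downarrow0$.
\end{itemize}
\end{theorem}

For a fixed law, (a) says that $Z$ has mean zero and is in the domain of attraction of the normal law.

\begin{proof}
Under (a), $\Lambda(s)=sU-s^2/2$, and (S) gives (b). Clearly (b) implies (c), and (c) implies (d). Now assume (c), or assume (d) with a fixed law. Then \eqref{eq:tail} holds, and $p_0:=\liminf_n\Pp(h_n>0)>0$.

We first choose the scale. Suppose $n\Pp(Z_{n1}\ne0)$ is bounded along a subsequence. Since $p_0>0$, $n\Pp(Z_{n1}>0)$ stays away from zero. With probability bounded away from zero there is then a positive observation and no negative one, so that $h_n=\infty$. This contradicts \eqref{eq:tail}. Hence $n\Pp(Z_{n1}\ne0)\to\infty$. Fix $A$ with $e^{-A/2}<p_0$. By continuity in the scale, for large $n$ there is $a_n>0$ such that $\zeta=Z_{n1}/a_n$ satisfies
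\begin{equation}\label{eq:scale}
n\E(\zeta^2\wedge1)+n|\E\tau(\zeta)|=A.
\end{equation}
Take any limit model of this bounded array. It has the form given in Lemma~\ref{lem:structure}.

This model is proper. Indeed, suppose $\sigma=0$ and $\nu_+=0$. Eventually $h_n=0$ whenever $c+J>0$ or a remote observation occurs. Thus $c=0$ and $p_0\le\exp\{-\nu(\R)-q_-\}$. But \eqref{eq:scale} then gives $A\le2\{\nu(\R)+q_-\}$, contrary to the choice of $A$.

Put $\alpha(x)=\overline\Phi(\sqrt{2x})$, so that $\alpha(x)\le e^{-x}\min(1,x^{-1/2})$. At continuity points $x>0$ of the law of $h$,
$$
|\Pp(h>x)-\alpha(x)|\le\alpha(x)\,e_{01}(\alpha(x)).
$$
Insert this in $\E e^{\theta h}=1+\theta\int_0^\infty e^{\theta x}\Pp(h>x)\,dx$. Under (c),
$$
|\E e^{\theta h}-M_0(\eps)|\le O(1)+\int_1^\infty e^{-\eps x}\,o(1/x)\,dx=o\{\log(1/\eps)\}.
$$
Under (d) with a fixed law, the same tail inequality holds for every $h^{(t)}$, because $h^{(t)}$ is also a subsequential limit of $h_n$. Hence $\E\exp\{\theta h^{(t)}\}=M_0(\eps)+o(\eps^{-1/2})$ uniformly in $t$. In either case Lemma~\ref{lem:deficit} shows that the model is normal, and \eqref{eq:scale} gives $\sigma^2=A$. This holds for every limit model, which proves (a).
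\end{proof}

\subsection{Fixed boundary point}

The statistic $W_n$ is a difference of two suprema, so its tightness does not immediately control either one. We first work along sequences on which the subtracted term can be controlled. For a fixed law of $Z$, call a sequence of pairs $(n,a_n)$ with $n\to\infty$ \emph{regular} if the array $Z_i/a_n$ is bounded and converges to a limit model with
$$
\sigma>0\quad\text{or}\quad\int(|y|\wedge1)\,d\nu=\infty.
$$

Along such a sequence, an upper tail bound alone forces the tangential direction to be normal and independent of the differences.

\begin{lemma}[Factorization]\label{lem:factor}
Suppose the law of $X_i$ is fixed, has mean $\mu_0\in H$ and is not concentrated on a line. Suppose also that \eqref{eq:tail} holds with $W_n$ in place of $h_n$. Then the model of any regular sequence is proper, and there is a subsequence along which, for every $t>0$,
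$$
W_{\lfloor tn\rfloor}\Rightarrow h^{(t)}+V^2/2,\qquad V\text{ independent of }h^{(t)}.
$$
If the model is normal, then along this subsequence $A_n\sum_i(X_i-\mu_0)\Rightarrow N_2(0,I)$ for some matrices $A_n$.
\end{lemma}

The next lemma shows that regular sequences suffice to detect nonnormality. It is the only place where a moment beyond the first is used.

\begin{lemma}[Selection]\label{lem:select}
Suppose $Z$ is nondegenerate, $\E Z=0$ and $\E|Z|^{1+\delta}<\infty$ for some $\delta>0$. If every regular sequence has a normal model, then $a_n^{-1}\sum_iZ_i\Rightarrow N(0,1)$ along all integers, for some $a_n>0$.
\end{lemma}

\begin{theorem}[Fixed boundary point]\label{thm:boundary}
Let $X_i$ be i.i.d.\ from a fixed law with mean $\mu_0\in H$, not concentrated on a line, and suppose $\E|Z_1|^{1+\delta}<\infty$ for some $\delta>0$. The following are equivalent:
\begin{itemize}
\item[(a)] $A_n\sum_i(X_i-\mu_0)\Rightarrow N_2(0,I)$ for some matrices $A_n$;
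\item[(b)] $\ell_{\Theta,n}(\mu_0)\Rightarrow\barchi12$;
\item[(c)] $e_{12}(\alpha)\to0$ as $\alpha\downarrow0$.
\end{itemize}
\end{theorem}

Condition (a) defines the generalized domain of attraction of the normal law \cite{hk}. The noncoverage probability at $\mu_0$ of the candidate-wise region in \cite{garg} is $\Pp\{\ell_{\Theta,n}(\mu_0)>c_{12}(\alpha)\}$. Under the assumptions of the theorem, that region is therefore asymptotically exact at $\mu_0$ for all small $\alpha$ if and only if (a) holds.

\begin{proof}
Assume (a). Multiplying $A_n$ on the left by orthogonal matrices preserves the limit, so we may take its first row to be a positive multiple of $(-1,1)$. In these coordinates $\Lambda(\lambda)=\lambda_1U+\lambda_2V-|\lambda|^2/2$. By (S), $2W_n\Rightarrow U_+^2+V^2$, which is (b). Clearly (b) implies (c).

Assume (c). The tail of $\barchi12$ at $2x$ is $\frac12e^{-x}\{1+o(1)\}$, so Lemma~\ref{lem:factor} applies to any regular sequence. Integrating the tail as in the previous proof gives, uniformly in $t$,
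$$
\E\exp\{\theta(h^{(t)}+V^2/2)\}=\frac{1+o(1)}{2\eps}.
$$
Since $\E e^{\theta V^2/2}=\eps^{-1/2}$, we obtain $\sqrt\eps\,\E\exp\{\theta h^{(t)}\}\to\frac12$ uniformly in $t$. By Lemma~\ref{lem:deficit}(ii) the model is normal.

Lemma~\ref{lem:select} now shows that the full sequence of sample sizes is regular, with a normal model. By Lemma~\ref{lem:factor}, every subsequence has a further subsequence along which (a) holds. Hence the infimum over matrices $A$ of the Prokhorov distance between the law of $A\sum_i(X_i-\mu_0)$ and $N_2(0,I)$ tends to zero. This proves (a).
\end{proof}

\section{Illustrative examples}

\subsection{Sharpness for triangular arrays}

The following array shows that the exponent $1/2$ in Theorem~\ref{thm:composite}(c) cannot be lowered. In particular, condition (d) is not sufficient for arrays.

\begin{proposition}\label{prop:sharp}
Let $Z_{ni}=n^{-1/2}G_i+B_{ni}-1/n$, where the $G_i$ are standard normal, the $B_{ni}$ are Bernoulli$(1/n)$, and all are independent. Then Theorem~\ref{thm:composite}(a) fails, but
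$$
e_{01}(\alpha)=O\bigl[\{\log\log(1/\alpha)\}^2\{\log(1/\alpha)\}^{-1/2}\bigr].
$$
\end{proposition}

\begin{proof}
The sums converge to $G+N-1$, with $G$ standard normal and $N$ an independent Poisson(1) variable. By convergence of types, (a) fails. By (S),
$$
h_n\Rightarrow h=\sup_{s\ge0}\Lambda(s),\qquad \Lambda(s)=s(G-1)-s^2/2+N\log(1+s),
$$
and $h$ has no positive atoms. Let $x=r^2/2$ be large. Define $\lambda>0$ by $x=\lambda^2/2+kL-\lambda$, where $k=1+\lambda$ and $L=\log k$. Then $r/\lambda=1+O(L/\lambda)$. By Mills' ratio it suffices to prove
\begin{equation}\label{eq:sharp}
\Pp(h>x)=\varphi(r)\lambda^{-1}\{1+O(L^2/\lambda)\}.
\end{equation}
Under the law $\widetilde\Pp$ with density $e^{\Lambda(\lambda)}$, $G\sim N(\lambda,1)$ and $N$ is an independent Poisson$(k)$ variable. With $M=N-k$ we have $\Lambda(\lambda)-x=\lambda(G-\lambda)+ML$. Therefore
$$
\Pp(h>x)\ge\Pp\{\Lambda(\lambda)>x\}
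=\frac{e^{-x}}{\lambda}\,\widetilde\E\int_0^\infty e^{-u}\varphi\Bigl(\frac{u-ML}{\lambda}\Bigr)du .
$$
The inequality $\varphi(z)\ge\varphi(0)(1-z^2/2)$ and $\widetilde\E M^2=k$ give the lower bound in \eqref{eq:sharp}.

For the upper bound, put $d=L-\lambda/k$. The tangent bound $\log(1+s)\le d+s/k$ gives $h\le Nd+\frac12(G+M/k)_+^2$, while $x=kd+\lambda^2/2$. The event $M>\lambda^2/(3L)$ has $\Pp$-probability $\exp\{-(2/3+o(1))\lambda^2\}$, which is negligible because $x\sim\lambda^2/2$. Off this event, $h>x$ implies
$$
G>z:=w-M/k,\qquad w=(\lambda^2-2Md)^{1/2}.
$$
For large $\lambda$ we have $z\ge\lambda/2$ and $|z-\lambda|\le3L|M|/\lambda$ there. Since $wM\le\lambda M$ for either sign of $M$,
$$
\overline\Phi(z)\le z^{-1}\varphi(w)e^{wM/k}\le z^{-1}\varphi(\lambda)e^{ML}.
$$
Finally, $\E\{\varphi(\lambda)e^{ML}f(N)\}=\varphi(r)\widetilde\E f(N)$ for every $f\ge0$. The remaining contribution is thus at most $\varphi(r)\lambda^{-1}(1+6L\lambda^{-2}\widetilde\E|M|)$. This proves \eqref{eq:sharp}.
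\end{proof}

\subsection{Right-skewed stable differences}

Suppose $Z$ has mean zero, is bounded below, and satisfies $\Pp(Z>x)\sim x^{-\beta}$ with $1<\beta<2$. With $a_n=n^{1/\beta}$, the limit model has $\sigma=c=q_\pm=0$ and $d\nu=\beta y^{-1-\beta}dy$ on $(0,\infty)$. By scaling, $h^{(t)}$ has the law of $h$. The function $K_0$ in \eqref{eq:gamma} below is a multiple of $\lambda^\beta$, so the right side of \eqref{eq:gamma} equals $\frac12\{2(\beta-1)/\beta\}^{1/2}$. Integrating the tail of $h$ shows that
$$
\liminf_{\alpha\downarrow0}\frac{\Pp\{2h>c_{01}(\alpha)\}}{\alpha}\le\Bigl\{\frac{2(\beta-1)}{\beta}\Bigr\}^{1/2}<1 .
$$
Here the test rejects too rarely at some arbitrarily small levels.

\section{Discussion}

The two boundary calibrations have different domains of validity. The equality test needs normal attraction of the differences alone. Under the assumptions of Theorem~\ref{thm:boundary}, the fixed-vector ratio needs joint normal attraction of the pair. For example, normal differences with an independent symmetric stable common level of index in $(1,2)$ give the first limit and not the second. For a fixed law, neither conclusion changes if one asks only for relative accuracy at small levels.

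Three questions remain open. We do not know whether the moment of order $1+\delta$ in Theorem~\ref{thm:boundary} can be reduced to a finite mean. A factor $\{\log\log(1/\alpha)\}^2$ separates Theorem~\ref{thm:composite}(c) from Proposition~\ref{prop:sharp}. For three or more ordered means, the proof of Lemma~\ref{lem:deficit} would need a replacement, since it uses a one-dimensional multiplier. The theorems make no assertion about a single prescribed level, or about modified procedures such as that of \cite{peng}.

\appendix
\section{Appendix A}

\subsection{Proof of Lemma~\ref{lem:bounded}}

The event $\max_i|\xi_{ni}|\le1$ has probability bounded away from zero. Given this event, $\sum_i\xi_{ni}^2=O_p(1)$ and $\sum_i\xi_{ni}=n\E\tau(\xi)\{1+O(1/n)\}+O_p(1)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
h_n\ge\Lambda_n(1/2)\ge\tfrac12\sum_i\xi_{ni}-\tfrac14\sum_i\xi_{ni}^2 .
$$
Tightness therefore bounds $n\E\tau(\xi)$ above. Suppose it is also bounded below and $q_+>0$. With probability bounded away from zero, one observation is positive and remote and all the others lie in $[-1,1]$. On that event $\Lambda_n(1/2)\ge\log(1+R_n/2)-O_p(1)$, contradicting tightness.

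\subsection{Proof of Lemma~\ref{lem:tilt}}

Let $\E_B$ denote expectation given that $\Pi$ has no point outside $B$. The exponential formula for Poisson processes gives
\begin{equation}\label{eq:expo}
\log\E_Be^{\theta\Lambda(\lambda)}
=\theta\lambda^\top b_B-\tfrac12\theta\eps\lambda^\top\Gamma\lambda
+\int_B\{(1+\lambda^\top y)_+^\theta-1-\theta\lambda^\top y\}\,d\nu .
\end{equation}
Under the law tilted by $e^{\theta\Lambda(\lambda)}$, the Gaussian part is shifted by $\theta\Gamma\lambda$, and $\Pi$ is an independent Poisson process with intensity $(1+\lambda^\top y)_+^\theta\,d\nu$ on $B$.

For every real $x$,
$$
(1+x)_+^\theta-1-\theta x\ge\theta(1+x)_--\eps x^2 .
$$
For $x>-1$ this follows from $(1+x)^{-\eps}\ge1-\eps x$. For $x\le-1$ the left side equals $\theta(1+x)_--\eps$.

Take $\lambda=su$ and $\eps=s^{-2}$, and let $s\to\infty$. The right side of \eqref{eq:expo} is at least
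$$
\theta s\Bigl\{u^\top b_B+\int_B(s^{-1}+u^\top y)_-\,d\nu\Bigr\}-O(1),
$$
and the expression in braces increases to $\kappa_B(u)$. If $\kappa_B(u)>0$, then $\E e^{\theta\Lambda^*}$ grows at least exponentially in $s$. Under (i), however, it is $O(1/\eps)=O(s^2)$. This proves the first case.

Under the tilted law, $S_1$ has variance $O(s)$ and mean
$$
e_1^\top b_B+\theta s\,e_1^\top\Gamma u+\int_By_1\{(1+su^\top y)_+^\theta-1\}\,d\nu=s\{d_B(u)+o(1)\}.
$$
Here we used dominated convergence, $|(1+x)_+^\theta-1|\le|x|$ and $s^{-\eps}\to1$. If $d_B(u)>0$, the tilted probability of $S_1>0$ tends to one. The same contradiction then applies to $\E[e^{\theta\Lambda^*}\mathbf 1\{S_1>0\}]$.

\subsection{Proof of Lemma~\ref{lem:structure}}

Lemma~\ref{lem:bounded} gives $q_+=0$. The absence of remote observations has positive limiting probability. Thus \eqref{eq:tail} and (S) give condition (i) of Lemma~\ref{lem:tilt} with $u=1$. For $B=[-R,R]$ we obtain
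$$
b_B+\int_By_-\,d\nu\le0 .
$$
In particular $J<\infty$ almost surely. The left side is the conditional mean of $S+J$, and it increases to $\E(S+J)$ as $R\to\infty$. Hence $\E(S+J)=-c$ for some $c\in[0,\infty)$, which is the stated decomposition.

Let $\Lambda^+$ be the function $\Lambda$ formed from $S^+$. Since $\log(1+x)\le x$,
\begin{equation}\label{eq:compare}
\Lambda(s)\le\Lambda^+(s)-s(c+J),\qquad s\ge0.
\end{equation}
Formula \eqref{eq:expo} also holds for $\Lambda^+$ and $\lambda\ge0$, with $B=(0,\infty)$ and $b_B=0$. At $\theta=1/2$ it reads
$$
\log\E e^{\Lambda^+(s)/2}=-\tfrac18\sigma^2s^2-\tfrac12\int(\sqrt{1+sy}-1)^2\,d\nu_+ .
$$
If $\sigma>0$ or $\nu_+\ne0$, this tends to $-\infty$. So $\Lambda^+(s)\to-\infty$ in probability, and almost surely by concavity. Now (S) gives the limit of $h_n$ when there is no remote observation. When there is one, the row sum tends to $-\infty$ and eventually $h_n=0$.

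\subsection{Proof of Lemma~\ref{lem:deficit}}

\emph{Case 1: $\nu_+=0$.} Then $\sigma>0$. Let $D=c+J$ if there is no remote observation and $D=\infty$ otherwise. Since the model is not normal, $\Pp(D>0)>0$. By \eqref{eq:compare}, $h\le\frac12(U-D/\sigma)_+^2$ with $U$ independent of $D$. For every $\eta>0$ we have $\E\exp\{\frac12(U-\eta)_+^2\}<\infty$, and so
$$
\E e^{\theta h}\le\Pp(D\le\sigma\eta)M_0(\eps)+O(1).
$$
Small $\eta$ gives (i). At time $t$, the ratio $D/\sigma$ becomes $D_t/(\sigma\sqrt t)$, where $D_t$ is a nonzero, possibly killed, subordinator. This ratio tends to infinity in probability, so the upper limit in (ii) is zero.

\medskip\noindent\emph{Case 2: $\nu_+\ne0$.} By \eqref{eq:compare} it suffices to bound $h^+=\sup_{\lambda\ge0}\Lambda^+(\lambda)$. We drop the superscripts and write $\nu$ for $\nu_+$, noting that $\int(y^2\wedge y)\,d\nu<\infty$. Constants in this proof do not depend on $\eps$.

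\medskip\noindent\emph{Step 1: an exact formula.} Define
$$
v(\lambda)=\sigma^2+\int\frac{y^2}{(1+\lambda y)^{1+\eps}}\,d\nu,\qquad
K(\lambda)=\int_0^\lambda(\lambda-s)v(s)\,ds,\qquad \rho=\sqrt{2K}.
$$
Both $v$ and $|v'|$ are decreasing. Also $v\le C(1+1/\lambda)$, $\lambda|v'|\le\frac32v$ and $K'(0+)=0$. Formula \eqref{eq:expo} becomes $\E e^{\theta\Lambda(\lambda)}=e^{-\theta\eps K(\lambda)}$.

Since $\Lambda$ is concave and vanishes at $0$,
$$
e^{\theta h}=1+\theta\int_0^\infty e^{\theta\Lambda}(\Lambda')_+\,d\lambda .
$$
This is the total variation device of Davies \cite{davies}, which is exact for a unimodal function. Writing $\E_\lambda$ for the tilted expectation, we get
\begin{equation}\label{eq:rice}
\E e^{\theta h}=1+\theta\int_0^\infty e^{-\theta\eps\rho^2/2}\,\E_\lambda\{\Lambda'(\lambda)\}_+\,d\lambda .
\end{equation}
Let $\Psi(x)=\E(U-x)_+$, a positive decreasing function. Applied to the normal model, \eqref{eq:rice} reads
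\begin{equation}\label{eq:normal}
M_0(\eps)=1+\theta\int_0^\infty e^{-\theta\eps r^2/2}\Psi(\eps r)\,dr .
\end{equation}

\medskip\noindent\emph{Step 2: comparison of $\rho'$ with $\sqrt v$.} At $\eps=0$, $\int\sqrt v$ is the Fisher length that governs expected maximized likelihood ratios \cite{rissanen}. We show that $\rho$ grows faster than this length.

The function $K'^2-2Kv$ vanishes at $0+$ and has derivative $2K|v'|$. Since $v$ decreases, $K(s)\ge(s/\lambda)^2K(\lambda)$ for $s\le\lambda$. Therefore
$$
\rho'^2-v=\frac1{K(\lambda)}\int_0^\lambda K|v'|\,ds\ge\frac\lambda3|v'(\lambda)| .
$$
Using $\sqrt{1+x/3}\ge1+x/7$ for $0\le x\le\frac32$, with $x=\lambda|v'|/v$, gives
\begin{equation}\label{eq:gap}
\rho'-\sqrt v\ge\frac{\lambda|v'|}{7\sqrt v}>0 .
\end{equation}

\medskip\noindent\emph{Step 3: normal approximation.} Under $\E_\lambda$, the variable $\Lambda'(\lambda)$ is infinitely divisible with mean $-\eps K'$ and variance $v$. Its jumps are $y/(1+\lambda y)$, with intensity $(1+\lambda y)^\theta d\nu$. The third moment of its L\'evy measure is thus $|v'|/(1+\eps)$.

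We use the following Wasserstein bound \cite[Chapters 3 and 4]{cgs}. Suppose a sum of independent centered variables has variance $v$, and its terms have total third absolute moment $m_3$. Then expectations of $1$-Lipschitz functions of the sum are within $3m_3/v$ of their $N(0,v)$ values. Split $\Lambda'(\lambda)$ into $j$ i.i.d.\ parts and let $j\to\infty$. Since the jumps are bounded, $m_3$ tends to the third moment of the L\'evy measure. By \eqref{eq:gap}, $K'/\sqrt v=\rho\rho'/\sqrt v\ge\rho$. Combining this with the trivial bound $\E_\lambda(\Lambda')_+\le\sqrt v$ gives
\begin{equation}\label{eq:stein}
\E_\lambda\{\Lambda'(\lambda)\}_+\le\sqrt v\,\Psi(\eps\rho)+R,\qquad R=\min(3|v'|/v,\sqrt v).
\end{equation}

\medskip\noindent\emph{Step 4: proof of (i).} Substitute $r=\rho(\lambda)$ in \eqref{eq:normal} and subtract it from \eqref{eq:rice}:
\begin{equation}\label{eq:difference}
\E e^{\theta h}-M_0(\eps)\le\theta\int_0^\infty e^{-\theta\eps\rho^2/2}\{R-(\rho'-\sqrt v)\Psi(\eps\rho)\}\,d\lambda .
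\end{equation}
Uniformly in $\eps$,
$$
\lambda^2v\ge\int(\lambda y)^2(1+\lambda y)^{-3/2}\,d\nu\to\infty\quad\text{as }\lambda\to\infty .
$$
By \eqref{eq:gap} there is therefore a fixed $L$ such that $R\le\frac12\Psi(1)(\rho'-\sqrt v)$ for $\lambda>L$. The term $R$ in \eqref{eq:difference} is handled on three sets.
\begin{itemize}
\item On $[0,L]$ it contributes $O(1)$, because $R\le\sqrt v\le C(1+\lambda^{-1/2})$.
\item Where $\lambda>L$ and $\eps\rho>1$, it contributes at most $\int_{1/\eps}^\infty e^{-\theta\eps r^2/2}dr=O(1)$.
\item Where $\lambda>L$ and $\eps\rho\le1$, it cancels at most half of the negative term.
\end{itemize}
Define $\lambda_\eps$ by $\rho(\lambda_\eps)=\eps^{-1/2}$. We conclude that
$$
\E e^{\theta h}-M_0(\eps)\le O(1)-\tfrac14e^{-1/2}\Psi(1)\int_0^{\lambda_\eps}(\rho'-\sqrt v)\,d\lambda .
$$
If $\lambda_\eps\le\eps^{-1/4}$, the last integral is at least $\eps^{-1/2}-O(\eps^{-1/4})$. Otherwise, consider $1\le\lambda\le\eps^{-1/4}$. There $v$ is bounded, $\lambda^{-\eps}\ge1/2$, and
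$$
|v'|\ge\lambda^{-2-\eps}\int y^3(1+y)^{-5/2}\,d\nu .
$$
By \eqref{eq:gap} the integrand is at least a positive constant times $1/\lambda$ on this interval. In both cases the integral is at least a positive constant times $\log(1/\eps)$ for small $\eps$. This proves (i).

\medskip\noindent\emph{Step 5: proof of (ii).} At time $1/\eps$, the functions $K$ and $v$ are replaced by $K/\eps$ and $v/\eps$. Thus \eqref{eq:rice} and \eqref{eq:stein} give
$$
\sqrt\eps\,\E\exp\{\theta h^{(1/\eps)}\}\le\sqrt\eps+\int_0^\infty e^{-\theta K}\bigl\{\varphi(0)\sqrt v+\min(5\sqrt\eps/\lambda,\sqrt v)\bigr\}\,d\lambda .
$$
As $\eps\downarrow0$, $v$ and $K$ increase to their versions $v_0$ and $K_0$ at $\eps=0$. The integrand is dominated by $C(1+\lambda^{-1/2})e^{-K_{1/2}/2}$, where $K_{1/2}$ is the version at $\eps=1/2$ and grows at least linearly. Hence
\begin{equation}\label{eq:gamma}
\limsup_{\eps\downarrow0}\sqrt\eps\,\E\exp\{\theta h^{(1/\eps)}\}\le\varphi(0)\int_0^\infty e^{-K_0}\sqrt{v_0}\,d\lambda .
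\end{equation}
Either $K_0=\infty$ on $(0,\infty)$ and the right side is zero, or $K_0$ is finite everywhere. In the latter case \eqref{eq:gap} holds at $\eps=0$, so the right side is strictly less than $\varphi(0)\int_0^\infty e^{-r^2/2}dr=\frac12$.

\subsection{Proof of Lemma~\ref{lem:factor}}

Put $\zeta=Z/a_n$. Since $h_n\le W_n$, Lemma~\ref{lem:structure} applies to $\zeta$. The negative jumps are summable, so regularity gives $\sigma>0$ or $\int_{(0,1]}y\,d\nu=\infty$. The model is therefore proper.

Let $\Lambda_1$ be its function $\Lambda$. Almost surely $\Lambda_1$ is strictly concave where finite, and it tends to $-\infty$ in both directions. For the negative direction, either $\sigma>0$ or there is almost surely a positive jump.

Let $\Pp'$ denote conditioning on the absence of observations with remote $\zeta$. The observations remain i.i.d.\ under $\Pp'$, and the tail bound for $W_n$ persists up to a constant. By (S), the subtracted term in \eqref{eq:dual} is tight under $\Pp'$. Hence so is $\sup_{\R^2}\Lambda_n$.

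\medskip\noindent\emph{Step 1: the second coordinate.} For real $\beta$, let $c_n(\beta)$ be the largest $c$ with
$$
n\E'[\{(Y-\beta Z)/c\}^2\wedge1]=1 .
$$
The law is not concentrated on a line. By compactness of the unit circle, there are $\eta,M>0$ with $\Pp(|Y-\beta Z|>\eta,\ |Z|\le M)\ge\eta$ for all $\beta$. As $a_n\to\infty$, it follows that $c_n(\beta)$ exists and is at least $\eta$ for large $n$.

Choose $\beta_n$ with $c_n(\beta_n)\le2\inf_\beta c_n(\beta)$, and put $\omega=(Y-\beta_nZ)/c_n(\beta_n)$. Then $n\E'(\omega^2\wedge1)=1$ and
\begin{equation}\label{eq:nondeg}
n\E'\{(\omega-\gamma\zeta)^2\wedge1\}\ge\tfrac14\quad\text{for every real }\gamma.
\end{equation}
The one-sided statistics of $\pm\omega$ are at most $\sup\Lambda_n$. By Lemma~\ref{lem:bounded}, applied to both signs, the row sums of $\omega$ are tight under $\Pp'$. Thus $(\zeta,\omega)$ has a bivariate limit under $\Pp'$, which we now denote by $(S,\Pi,\Gamma,\nu)$. Since $W_n=\sup\Lambda_n$ when $\bar Z>0$, (S) and Lemma~\ref{lem:tilt}(ii) give
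\begin{equation}\label{eq:implication}
d_B(u)>0\quad\Longrightarrow\quad\kappa_B(u)\le0 .
\end{equation}

\medskip\noindent\emph{Step 2: the small jumps lie on a line.} Put
$$
\Sigma=\Gamma+\int_{|y|\le1,\,y_1\ge0}yy^\top d\nu,
$$
so that $\Sigma_{11}>0$. Choose $w=(-\gamma,1)^\top$ with $e_1^\top\Sigma w=0$. For $0<\eta\le1$, let $B=\{|y|\le1,\ y_1\ge-\eta\}$ and $B^-=B\cap\{y_1<0\}$, and put
$$
I_\eta=\int_{B^-}|y_1||w^\top y|\,d\nu<\infty,\qquad J_\eta=\int_{B^-}|w^\top y|\,d\nu .
$$
Let $u=se_1\pm w$ with $s>0$. Use $(u^\top y)_+\ge u^\top y$ where $y_1\ge0$, and $(u^\top y)_+\le|w^\top y|$ on $B^-$. This gives $d_B(u)\ge s\Sigma_{11}-I_\eta$. For $s>I_\eta/\Sigma_{11}$, we may therefore add the two inequalities supplied by \eqref{eq:implication}:
$$
2s\,e_1^\top b_B+\int_B\{(sy_1+w^\top y)_-+(sy_1-w^\top y)_-\}\,d\nu\le0 .
$$
The integrand is nonnegative, and on $B^-$ it is at least $|w^\top y|$. Since $\int_{|y|\le1}(y_1)_-\,d\nu<\infty$, we have $|e_1^\top b_B|\le C$ uniformly in $\eta$. Hence $J_\eta\le2Cs<\infty$. Letting $s\downarrow I_\eta/\Sigma_{11}$ and using $I_\eta\le\eta J_\eta$ gives
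$$
J_\eta\le2C\eta J_\eta/\Sigma_{11}.
$$
Thus $J_\eta=I_\eta=0$ for a small fixed $\eta$.

Now every $s>0$ is allowed. Letting $s\downarrow0$ and using Fatou's lemma gives $\kappa_B(\pm w)\le0$. It follows that $w^\top y=0$ for $\nu$-almost every $y\in B$, and that $w^\top b_B=0$. The definition of $w$ then gives $e_1^\top\Gamma w=0$.

Replace $\omega$ by $\omega-\gamma\zeta$. Then $\Gamma$ is diagonal, $\nu(y_2\ne0)<\infty$, and
$$
S_2=\sigma_2V+\sum_{y\in\Pi}y_2,
$$
where $\sigma_2\ge0$ and $V$ is standard normal and independent of $(S_1,\Pi)$.

\medskip\noindent\emph{Step 3: the remaining jumps lie on the same line.} We use the following estimate. If $\kappa>0$ is a random variable independent of $V$, then for some $c_1>0$ and all large $x$,
\begin{equation}\label{eq:twojumps}
\Pp\{V>0,\ V^2/2+2\log(1+\kappa V)>x\}\ge c_1x^{1/2}e^{-x}.
\end{equation}
Indeed, where $\kappa$ exceeds a fixed positive number, it suffices that $V>0$ and $V^2/2>x-\log x+C$.

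Suppose $\nu(y_2\ne0)>0$. After changing the sign of $\omega$ if necessary, there are with positive probability exactly two points $y^{(1)},y^{(2)}$ with $y_2>0$ and none with $y_2<0$. Let $\hat s$ maximize $\Lambda_1(-s)$ over $s\ge0$. It is independent of $V$. On this event, (S) gives
$$
\liminf_nW_n\ge\sup_{r\ge0}\Bigl\{r\sigma_2V-\tfrac12r^2\sigma_2^2+\sum_{j=1}^2\log\Bigl(1+\frac{ry_2^{(j)}}{1-\hat sy_1^{(j)}}\Bigr)\Bigr\}.
$$
If $\sigma_2=0$, this is infinite. Otherwise take $r=V/\sigma_2$ and apply \eqref{eq:twojumps}. Both cases contradict the tail bound.

Hence $\nu(y_2\ne0)=0$, and \eqref{eq:nondeg} gives $\sigma_2>0$. Rescaling $\omega$, we obtain
$$
\Lambda(\lambda)=\Lambda_1(\lambda_1)+\lambda_2V-\lambda_2^2/2 .
$$
Since $\Lambda_1$ is concave and $\Lambda_1(0)=0$, (S) shows that $W_n\Rightarrow\sup_{s\ge0}\Lambda_1(s)+V^2/2$ under $\Pp'$.

\medskip\noindent\emph{Step 4: remote observations.} Suppose $q_->0$. Write each remote observation as $|\zeta_j|(-1,\gamma_j)$. Given their number $k\ge1$, the slopes $\gamma_j$ are i.i.d.\ and independent of the other observations. Subtracting $\sum_j\log|\zeta_j|$ from $\Lambda_n$ does not change $W_n$. After this subtraction, the remote observations contribute
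$$
\sum_{j=1}^k\log(|\zeta_j|^{-1}-\lambda_1+\gamma_j\lambda_2).
$$
On the ray $\lambda=-se_1$ the limit function is $\Lambda_1(-s)+k\log s$. It has a maximizer $\hat s\in(0,\infty)$ that is independent of $V$, and (S) applies on this ray.

Suppose the slopes do not tend to zero in probability. After thinning and a possible change of sign, a slope exceeds some $\eta>0$ with probability at least $\eta$. Consider the event that $k=2$, both slopes exceed $\eta$, and $V>0$. Evaluating at $\lambda=(-\hat s,V)^\top$ gives
$$
W_n\ge V^2/2+2\log(1+\eta V/\hat s)-o(1).
$$
By \eqref{eq:twojumps} this again contradicts the tail bound.

The slopes therefore tend to zero. The limit function is then
$$
\Lambda_1(\lambda_1)+k\log(-\lambda_1)+\lambda_2V-\lambda_2^2/2,
$$
and (S) gives $W_n\Rightarrow V^2/2$ given $k\ge1$. Together with Step~3, this proves $W_n\Rightarrow h+V^2/2$.

The diagonal form of the limit and the vanishing of the slopes persist at time $t$, so the same calculation applies to $W_{\lfloor tn\rfloor}$. Finally, if the model of $\zeta$ is normal, the row sums of $(\zeta/\sigma,\omega)$ converge to $N_2(0,I)$.

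\subsection{Proof of Lemma~\ref{lem:select}}

Both steps choose scales at which a one-sided power bound holds, as in the theory of P\'olya peaks \cite[Section 2.5]{bgt}. We may assume $\delta<1$. Write $q=q_++q_-$.

\medskip\noindent\emph{Step 1: a regular sequence exists.} Put $p=1-\delta/2$ and
$$
F(x)=\E(Z^2\wedge x|Z|)\le x^{1-\delta}\E|Z|^{1+\delta}.
$$
The positive continuous function $F(x)/x^p$ tends to zero. Let $a_k$ minimize it on $[1,k]$, so that $a_k\to\infty$. Set $n_k=\lceil a_k^2/F(a_k)\rceil$ and $\zeta=Z/a_k$. Then $n_k\E(\zeta^2\wedge|\zeta|)\to1$. Since $\E\zeta=0$, the array is bounded.

For fixed $u\in(0,1)$ and large $k$, minimality gives $n_k\E(\zeta^2\wedge u|\zeta|)\ge u^p$. The part with $|\zeta|>1$ is at most $u+o(1)$. Any limit model therefore satisfies
$$
\sigma^2+\int(y^2\wedge u|\tau(y)|)\,d\nu+uq\ge u^p-u .
$$
If $\sigma=0$ and $\int(|y|\wedge1)\,d\nu<\infty$, the left side would be $O(u)$ as $u\downarrow0$, which is impossible. A subsequence is thus regular, and by hypothesis its model is normal.

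\medskip\noindent\emph{Step 2: normality extends to all scales.} Put
$$
Q(x)=\E\{(Z/x)^2\wedge1\},\qquad g(x)=\frac{\Pp(|Z|>x)+|\E\tau(Z/x)|}{Q(x)} .
$$
Along any sequence $(n_k,a_k)$ with a normal model, $n_kQ(ua_k)\to\sigma^2/u^2$, while $n_k$ times the numerator of $g(ua_k)$ tends to zero. Both limits are uniform for $u$ in compact subsets of $(0,\infty)$. Hence $g(ua_k)\to0$ uniformly on such sets.

Suppose $\limsup_{x\to\infty}g(x)>\eta$ for some $\eta\in(0,1/4)$. With $a_k$ from Step~1, let
$$
a_k'=\inf\{x\ge a_k:g(x)>\eta\}.
$$
Then $a_k'/a_k\to\infty$, $g\le\eta$ on $[a_k,a_k')$, and $\sup_{1\le u\le2}g(ua_k')>\eta$. The function $Q$ is locally absolutely continuous, and almost everywhere on $[a_k,a_k')$,
$$
xQ'(x)=-2\{Q(x)-\Pp(|Z|>x)\}\le-\tfrac32Q(x).
$$
Thus $Q(ua_k')\ge u^{-3/2}Q(a_k')$ for fixed $u<1$ and large $k$. By continuity, $|\E\tau(Z/a_k')|\le\eta Q(a_k')$.

With $n_k'=\lceil1/Q(a_k')\rceil$, the array $Z/a_k'$ is therefore bounded, and any limit model satisfies
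$$
\sigma^2u^{-2}+\int\{(y/u)^2\wedge1\}\,d\nu+q\ge u^{-3/2}.
$$
If $\sigma=0$ and $\int(|y|\wedge1)\,d\nu<\infty$, the left side would be $O(1/u)$. So a subsequence is regular, and its model is normal. This contradicts $\sup_{1\le u\le2}g(ua_k')>\eta$.

Hence $g(x)\to0$. Choose $a_n$ with $nQ(a_n)=1$. Then $n\E\tau(Z/a_n)\to0$, and $n\Pp(|Z|>ua_n)\to0$ for every $u>0$. Every limit model of $Z/a_n$ is thus normal with $\sigma=1$, which proves the lemma.

\end{document}
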